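# A Sharp Threshold for Non-Bayesian Social Learning with Imperfect Private Signal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear non-Bayesian model of social learning, each agent averages a Bayesian posterior with its neighbors' beliefs. When the agents' signal models are wrong, the network is known to learn the real state if every agent is "conservative." We replace this sufficient condition by an exact one. For any finite number of states, learning has positive probability if and only if certain Lyapunov exponents are all strictly negative. Learning is then almost sure if there are two states, if a weighted divergence condition holds, or if a single agent is "steadfast." A three-state example shows that some such proviso is needed. We then study "radical" agents, who were thought unable to learn in a network. They learn on all networks of degree at most $d$, of any size, when the weight they give to others is below a constant times $d^{1-1/\kappa}(\log d)^{-1/\kappa}$, where $\kappa\in(0,1)$ depends on their signal structure. This bound is sharp up to the constant.

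## I. Introduction

People form opinions from what they observe and from what their acquaintances believe, and they seldom know exactly how to read their own observations. A theory of social learning should say when a group reaches the truth in spite of such errors.

In the model of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [1], each agent applies Bayes' rule to a private signal and averages the result with its neighbors' beliefs. If the signal models are correct, a strongly connected network learns any identifiable state [1], [2].

Liu, Yan, Cheng and Zhao [3] allowed the signal models to be wrong, and classified agents as conservative, radical or negative. Their main theorem [3, Prop. 3] gives almost sure learning when every agent is conservative. This condition ignores the network, and it gives no conclusion if even one agent violates it. Our contributions are the following.

1. We give a necessary and sufficient condition for learning to have positive probability, including the critical case. It is also necessary and sufficient for almost sure learning in the binary case, and in two broad classes with any number of states (Propositions 1 and 2).

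2. We derive a spectral test for almost sure learning. It contains the theorem of [3] and allows radical and negative agents (Proposition 3).

3. We determine, up to constants, how much weight radical agents can safely give to their neighbors as a function of the degree (Proposition 4). In particular, the claim that radical networks never learn [3, Prop. 4] is false.

4. We show that with three states the probability of learning can lie strictly between zero and one (Proposition 5).

## II. Related Literature

The learning rule descends from DeGroot's model [4]. Other aggregation rules are studied, with correct signal models, in [5], [6]. Also with correct models, Jadbabaie, Molavi and Tahbaz-Salehi [7] related the speed of linear learning to a Lyapunov exponent. Kayaalp, İnan, Telatar and Sayed [8] identified the exact rate with such an exponent. Lemma 2 below adapts lower bounds from these two papers. In their setting learning is known beforehand, whereas here the sign of the exponent decides whether it occurs.

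With wrong signal models, log-linear rules select the state that minimizes a weighted relative entropy [9]. Frick, Iijima and Ishii [10] use fractional moments of likelihood ratios to prove stability of misspecified beliefs, and we borrow that device. Bervoets, Faure and Renou [11] show that a single under-reacting agent is drawn to the best mixture of its models. Mixtures also enter our quantity $G_i$. For the linear rule on a network, the closest result we know is that of [3].

Our work also draws on population dynamics and statistical physics. Deciding extinction by growth rates when rare, and combining local attraction with accessibility, are established methods [12], [13]. Those general results require strict signs and hypotheses on invariant measures and accessibility. Here we treat the zero exponent and obtain global conclusions from the structure of Bayesian updating.

That coupled declining populations can grow was shown in [14]. Growth on trees is analyzed in [15], [16], and a logarithmic correction in the degree is familiar from localization on trees [17]. We have not found the estimates of Proposition 4 in this literature.

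## III. Model, Assumptions and Main Question

There are $N\ge2$ agents. The influence matrix $A=[a_{ij}]$ is stochastic. Agent $j\ne i$ is a neighbor of $i$ if $a_{ij}>0$, and $a_{ii}$ is the self-reliance of $i$. We write $\|\cdot\|$ for the $\ell^1$ norm, $\rho$ for the spectral radius and $\mathbf 1$ for the all-ones vector. For a vector $b$, the matrix $A[b]$ is $A$ with each diagonal entry $a_{ii}$ replaced by $a_{ii}b_i$.

### A. World Signal Structure

The possible states are $\theta_1,\dots,\theta_M$, with $M\ge2$, and $\theta_r$ is the real one. At time $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ with law $g_i$ on a finite set $S_i$. Signals are independent across agents and times. Those up to time $t$ generate the $\sigma$-field $\mathcal F_t$.

### B. Belief and Private Signal Structure

Agent $i$ holds a belief $\mu_{i,t}$ on the states. It supposes that its signal has law $\ell_i^m$ in state $\theta_m$.

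**Assumption 1.** All entries of $g_i$ and $\ell_i^m$ are positive. No relation between $\ell_i^r$ and $g_i$ is required.

Define
$$R_i^m(s)=\frac{\ell_i^m(s)}{\ell_i^r(s)},\qquad R_{i,t}^m=R_i^m(\omega_{i,t}),\qquad x_t^m=\big(\mu_{i,t}(\theta_m)\big)_{i\le N}.$$

### C. Learning Rule and Successful Learning

The rule of [1], [3] can be written as
$$x_{i,t+1}^m=a_{ii}\frac{R_{i,t+1}^m}{D_{i,t}}\,x_{i,t}^m+\sum_{j\ne i}a_{ij}x_{j,t}^m,\qquad D_{i,t}=\sum_{k=1}^M x_{i,t}^kR_{i,t+1}^k. \tag{1}$$
The belief uncertainty is $e_t=\sum_{m\ne r}\|x_t^m\|$. We consider the events
$$\mathcal L=\{e_t\to0\}\quad\text{(learning)},\qquad \mathcal A=\{x_t^r\to0\}\quad\text{(abandonment of the real state)}.$$

**Assumption 2.** The network is strongly connected, and $a_{ii}>0$ for all $i$.

Thus there is a unique probability row vector $v$ with $vA=v$, and its entries are positive.

**Assumption 3.** Every state has positive initial belief for at least one agent.

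For wrong states this is no restriction, since a state that nobody considers can be deleted. Assumptions 1–3 hold throughout.

### D. Main Question

**Question 1.** For exactly which networks and signal structures does learning occur?

## IV. Individual Learning

### A. Conservative, Radical and Negative Signal Structures

For $q\ge0$, let
$$K_i^m(q)=\mathbb E\big[(R_{i,1}^m)^q\big],\qquad K_i(q)=\max_{m\ne r}K_i^m(q).$$
In the terminology of [3], agent $i$ is *positive* if $\mathbb E\log R_{i,1}^m<0$ for all $m\ne r$, and *negative* if one of these expectations is positive. A positive agent is *conservative* if $K_i(1)<1$, and *radical* if $K_i(1)>1$. In isolation every positive agent learns almost surely, by the strong law of large numbers.

We also compare the real state with mixtures of wrong states. Let
$$G_i=\max_p\ \mathbb E\log\sum_{m\ne r}p_mR_{i,1}^m,$$
where $p$ ranges over probability vectors. Then $G_i<0$ means that $\ell_i^r$ fits $g_i$ better, in relative entropy, than every such mixture. Jensen's inequality gives $G_i\le\log K_i(1)$.

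### B. Steadfast Agents

**Definition 1.** Agent $i$ is *steadfast* if, for some $q\in(0,1]$,
$$K_i(q)\left[1+(M-1)^{1-q}\Big(\frac{1-a_{ii}}{a_{ii}}\Big)^q\right]<1. \tag{2}$$

A positive agent has $K_i(q)<1$ for small $q>0$. Every positive agent with high enough self-reliance is therefore steadfast.

**Proposition 1.** *Suppose that agent $i$ satisfies (2) and $\mu_{i,0}(\theta_r)>0$. Whatever its neighbors report, $\sup_t\mathbb E[\mu_{i,t}(\theta_r)^{-q}]<\infty$. In particular, $\mathbb P(\mu_{i,t}(\theta_r)\to0)=0$.*

*Proof:* See appendix.

## V. Social Learning

### A. The Learning Threshold

Near the real state $D_{i,t}$ is close to 1, so $x_t^m$ is approximately multiplied by the random matrix $U_{t+1}^m=A[(R_{i,t+1}^m)_i]$.

**Definition 2.** For $m\ne r$, set
$$\lambda_m=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|U_t^m\cdots U_1^m\mathbf 1\|.$$
Further, set
$$\Lambda=\max_{m\ne r}\lambda_m,\qquad \Gamma=\sum_iv_ia_{ii}G_i.$$

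The limit exists by Lemma 1. The following is our main result.

**Proposition 2.**

*(a) If $\Lambda\ge0$, then $\mathbb P(\mathcal L)=0$.*

*(b) If $\Lambda<0$, then $\mathbb P(\mathcal L)>0$ and $\mathbb P(\mathcal L\cup\mathcal A)=1$. Almost surely on $\mathcal L$,*
$$\frac1t\log\mu_{i,t}(\theta_m)\to\lambda_m\qquad\text{for all } i \text{ and all } m\ne r.$$

*(c) Suppose that $M=2$, or that $\Gamma<0$, or that at least one agent is steadfast. Then the network learns almost surely if and only if $\Lambda<0$.*

*Proof:* See appendix.

The proof never uses the fact that $\theta_r$ is real. The same criterion therefore decides convergence to any wrong state.

### B. Social Learning of Conservative and Mixed Networks

Let $Q^m(q)$ be the matrix with off-diagonal entries $a_{ij}^q$ and diagonal entries $a_{ii}^qK_i^m(q)$. Let $\bar Q=A[(K_i(1))_i]$.

**Proposition 3.**

*(a) For $m\ne r$ and $q\in(0,1]$, we have $\lambda_m\le q^{-1}\log\rho(Q^m(q))$.*

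*(b) If $\rho(\bar Q)<1$, the network learns almost surely.*

*Proof:* See appendix.

If all agents are conservative, every row sum of $\bar Q$ is below 1. This recovers [3, Prop. 3].

The test covers more. Take the conservative and the negative structure of [3, Table I], which have $K(1)=5/6$ and $K(1)=4/3$. Give two such agents self-reliances $0.9$ and $0.3$. Then
$$\bar Q=\begin{pmatrix}0.75&0.1\\0.7&0.4\end{pmatrix}$$
has spectral radius below 1, so both agents learn.

### C. Social Learning of Radical Agents

Suppose that all agents share one world signal structure, one radical private signal structure, and one self-reliance $\gamma=1-\epsilon\in(0,1)$. Their common function $K(q)$ is convex and equals 1 at $q=0$. It is below 1 for small $q>0$ and above 1 at $q=1$. So there is a unique $\kappa\in(0,1)$ with $K(\kappa)=1$.

**Definition 3.** The *social load* at degree $d$ is $J=\epsilon^\kappa d^{1-\kappa}$.

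**Proposition 4.** *There are positive constants $c_*,C_*,d_0$, depending only on the two signal structures, such that the following hold for $d\ge d_0$.*

*(a) If $J\le c_*/\log d$, learning is almost sure on every network in which each agent has at most $d$ neighbors.*

*(b) If $J\ge\log d$, learning has probability zero on every network in which each agent has $d$ equally weighted neighbors.*

*(c) If $J\ge C_*/\log d$, learning has probability zero on every undirected $d$-regular network with equally weighted neighbors whose girth is large enough, depending on $d$, $\gamma$ and the signal structures.*

*Proof:* See appendix.

Regular graphs of arbitrarily large girth exist [18]. By (a) and (c), the social weight below which learning is guaranteed on all networks of degree at most $d$ is of exact order
$$d^{\,1-1/\kappa}(\log d)^{-1/\kappa}.$$
By (a) and (b), every network with $d$ equally weighted neighbors per agent has the same transition, up to logarithmic factors. The number of agents plays no role.

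For a concrete case, take the radical structure of [3]. Here $g=(0.8,0.2)$, $\ell^r=(0.9,0.1)$, and the wrong state has likelihood $(0.1,0.9)$. Then $\kappa=\log4/\log9$ and $K(1/2)=13/15$.

The row sums of $Q^m(1/2)$ are at most $13/15+\sqrt{d\epsilon}$. By Propositions 2(c) and 3(a), learning is almost sure whenever $d\epsilon<4/225$. A ring of any length with $\gamma=0.995$ is thus a counterexample to [3, Prop. 4]. The argument given there finds a negative expected drift near the real state. That drift is also present for an isolated radical agent, which does learn.

### D. Learning Speed

By Proposition 2(b), $t^{-1}|\log e_t|\to|\Lambda|$ almost surely on $\mathcal L$.

This also corrects [3, Prop. 5], which bounds the rate by $\gamma|\log K(1)|$ for identical conservative agents. On a fixed graph, Proposition 3(a) gives
$$\liminf_{\gamma\to1}|\Lambda|\ge2|\log K(1/2)|>|\log K(1)|.$$
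That bound therefore fails at high self-reliance.

## VI. Consideration in Actual Social Practices

### A. A Fragility with Three States

The condition $\Lambda<0$ compares the real state with each wrong state separately. Two wrong states can nevertheless displace it together.

**Proposition 5.** *There is a system with three agents and three states such that $\Lambda<0$, and $0<\mathbb P(\mathcal L)<1$ for a nonempty open set of initial beliefs.*

*Proof:* See appendix.

So the proviso in Proposition 2(c) cannot be dropped.

### B. Adjustment Strategies

The advice in [3] to avoid overconfidence suits negative agents. Keeping only the $i$-th diagonal entry of each $U_t^m$ gives $\lambda_m\ge\log a_{ii}+\mathbb E\log R_{i,1}^m$. One sufficiently self-reliant negative agent thus prevents learning in the whole network.

For radical agents the advice is reversed. By Proposition 4, they restore learning by relying more on themselves, and they must do so increasingly as their number of neighbors grows.

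## VII. Conclusion

Under imperfect signal structures, learning is possible exactly when $\Lambda<0$, and it can then fail only through complete abandonment of the real state. Two states, a favorable weighted divergence, or one steadfast agent suffice to exclude that failure. Radical agents can learn together, with a tolerance for social influence that falls as a power of the degree.

Two questions remain open here. For $M\ge3$ and $\Lambda<0$, we have no exact test for abandonment outside the cases of Proposition 2(c). On graphs with short cycles, Proposition 4 leaves a logarithmic window.

## Appendix: Proofs

We first prove Proposition 1. Two auxiliary lemmas follow, and then the remaining propositions in order. Put $h=\max_{i,m,s}|\log R_i^m(s)|$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Proof of Proposition 1

Write $a=a_{ii}$ and $\eta=(M-1)^{1-q}((1-a)/a)^q$, and let
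$$\Phi(\mu)=\sum_{m\ne r}\Big(\frac{\mu(\theta_m)}{\mu(\theta_r)}\Big)^q.$$
Subadditivity of $y\mapsto y^q$ gives $\mu(\theta_r)^{-q}\le1+\Phi(\mu)$.

Let $\pi$ be the agent's Bayesian posterior at time $t+1$. Bayes' rule multiplies the $m$-th ratio by $R_{i,t+1}^m$, so
$$\mathbb E[\Phi(\pi)\mid\mathcal F_t]\le K_i(q)\Phi(\mu_{i,t}).$$

The new belief is $a\pi+(1-a)\bar\mu$ for some probability vector $\bar\mu$. Its value at $\theta_r$ is at least $a\pi(\theta_r)$. Concavity gives $\sum_{m\ne r}\bar\mu(\theta_m)^q\le(M-1)^{1-q}$. Hence
$$\Phi(\mu_{i,t+1})\le\Phi(\pi)+\eta\,\pi(\theta_r)^{-q}\le(1+\eta)\Phi(\pi)+\eta.$$
By (2), $(1+\eta)K_i(q)<1$, so $\mathbb E\Phi(\mu_{i,t})$ is bounded. The last assertion follows from Fatou's lemma. ∎

### B. Auxiliary Lemmas

In Sections B–D, constants may depend on the network and the signal structures.

The matrices $U_t^m$ and the update matrices in (1) lie entrywise between $e^{-2h}A$ and $e^{2h}A$. Since $A^N$ is positive, any product of $N$ of them has all entries in $[c,C]$. Consequently
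$$\min_i x_{i,t}^m\ge c\|x_t^m\|>0\qquad\text{for all }m\text{ and all }t\ge N. \tag{3}$$
Also $|\log D_{i,t}|\le C_1e_t$ for a constant $C_1>0$, so
$$e^{-C_1e_t}U_{t+1}^mx_t^m\le x_{t+1}^m\le e^{C_1e_t}U_{t+1}^mx_t^m. \tag{4}$$
Finally, concavity of the logarithm and $vA=v$ give, for positive vectors $b$ and $y$,
$$\sum_iv_i\log(A[b]y)_i\ge\sum_iv_i\log y_i+\sum_iv_ia_{ii}\log b_i. \tag{5}$$

The first lemma is a form of Furstenberg's formula.

**Lemma 1.** *For $m\ne r$, the limit $\lambda_m$ exists. There is a probability measure $\nu_m$ on probability row vectors with entries at least $c$ such that $\psi_m(x)=\int\log(wx)\,\nu_m(dw)$ satisfies*
$$\mathbb E\,\psi_m(U_1^mx)=\psi_m(x)+\lambda_m\qquad(x\ge0,\ x\ne0).$$

*Proof.* Drop the index $m$. The chain $w\mapsto wU/\|wU\|$ is a Feller chain on a compact simplex, so it has a stationary law $\nu$. After $N$ steps all entries are at least $c$, so the same holds $\nu$-almost surely. By stationarity,
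$$\mathbb E\psi(Ux)=\psi(x)+\lambda',\qquad \lambda'=\int\mathbb E\log\|wU\|\,\nu(dw).$$
Iterating gives $\mathbb E\psi(U_t\cdots U_1\mathbf 1)=t\lambda'$. Since $|\psi(x)-\log\|x\||\le C$, the limit exists and equals $\lambda'$. ∎

The function $\psi_m$ is increasing, and $\psi_m(bx)=\psi_m(x)+\log b$ for scalars $b>0$. Define
$$\xi_{t+1}^m=\psi_m(U_{t+1}^mx_t^m)-\psi_m(x_t^m)-\lambda_m.$$
These are bounded martingale differences, and (4) gives
$$\big|\psi_m(x_{t+1}^m)-\psi_m(x_t^m)-\lambda_m-\xi_{t+1}^m\big|\le C_1e_t. \tag{6}$$

**Lemma 2.** *Fix $m\ne r$ and let $Z_T=U_1^m\cdots U_T^m\mathbf 1$.*

*(a) We have $\lambda_m\ge\sum_iv_ia_{ii}\,\mathbb E\log R_{i,1}^m$.*

*(b) If, for some $T$, $\mathbb E\log Z_T(i)>0$ for every $i$, then $\lambda_m>0$.*

*Proof.* For (a), iterate (5) and use $\log\|y\|\ge\sum_iv_i\log y_i$.

For (b), write $Z_{T+n}=PZ'$, where $P=U_1^m\cdots U_T^m$ and $Z'$ is a copy of $Z_n$ independent of $P$. By concavity,
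$$\log Z_{T+n}(i)\ge\log Z_T(i)+\sum_j\frac{P_{ij}}{Z_T(i)}\log Z'(j).$$
The coefficients in the sum add up to 1. Thus $\min_i\mathbb E\log Z_n(i)$ is superadditive in $n$. Since $Z_n$ has the law of $U_n^m\cdots U_1^m\mathbf 1$, we get $\lambda_m\ge T^{-1}\min_i\mathbb E\log Z_T(i)$. ∎

### C. Proof of Proposition 2

By restarting at time $N$, we may assume that (3) holds for all $t\ge0$.

*Step 1: Rates, and the case $\Lambda>0$.* Sum (6) and apply the strong law for bounded martingale differences. Almost surely on $\mathcal L$, this gives $\psi_m(x_t^m)/t\to\lambda_m$. By (3), $t^{-1}\log x_{i,t}^m\to\lambda_m$ for every $i$. Beliefs are at most 1, so $\mathbb P(\mathcal L)=0$ if $\Lambda>0$.

*Step 2: The case $\Lambda=0$.* Suppose first that some $m\ne r$ has $\ell_i^m=\ell_i^r$ for all $i$. Then $x_t^m$ and $x_t^r$ are multiplied by the same matrices. An initial inequality $x_0^m\ge b\,x_0^r$ with $b>0$ persists, and learning is impossible.

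Otherwise, for each $m\ne r$ there are an agent $i$ and signals $s,s'$ with $R_i^m(s)>R_i^m(s')$. Change this agent's signal from $s'$ to $s$, keeping the other signals fixed. For $w$ in the support of $\nu_m$, the quantity $wU_{t+1}^mx_t^m$ is at most $C\|x_t^m\|$, and by (3) it increases by at least $c\|x_t^m\|$. Thus $\xi_{t+1}^m$ changes by at least $c$.

Every signal profile has positive probability, so the conditional variance of $\xi_{t+1}^m$ is bounded below. As $\xi_{t+1}^m$ is bounded and centered, there is $c_1>0$ with
$$\mathbb E[e^{\xi_{t+1}^m}\mid\mathcal F_t]\ge1+c_1.$$

Put
$$V_t=\max_{m:\lambda_m=0}\psi_m(x_t^m),\qquad \sigma_t=\sum_{m:\lambda_m<0}\|x_t^m\|,$$
where $m$ ranges over wrong states. Then $V_t\le0$, its increments are bounded, and $e_t\le C_2e^{V_t}+\sigma_t$ for a constant $C_2$. For an index $m$ attaining the maximum at time $t$, (6) gives
$$V_{t+1}\ge V_t+\xi_{t+1}^m-C_1e_t.$$

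Choose $\delta>0$ with $e^{-C_1\delta}(1+c_1)\ge1+c_1/2$. Let $f(y)=y+(2C_1C_2/c_1)e^y$, an increasing function. On $\{e_t\le\delta\}$,
$$\mathbb E[f(V_{t+1})\mid\mathcal F_t]\ge f(V_t)-C_1e_t+C_1C_2e^{V_t}\ge f(V_t)-C_1\sigma_t.$$
Therefore
$$\sum_{t<n}1_{\{e_t\le\delta\}}\big(f(V_{t+1})-f(V_t)+C_1\sigma_t\big)$$
is a submartingale with bounded increments.

Almost surely on $\mathcal L$, the indicator is eventually 1, $f(V_t)\to-\infty$, and $\sum_t\sigma_t<\infty$ by Step 1. So the submartingale tends to $-\infty$ there, and so does its martingale part. But a martingale with bounded increments almost surely either converges to a finite limit or is unbounded in both directions. Hence $\mathbb P(\mathcal L)=0$, which completes (a).

*Step 3: Local attraction when $\Lambda<0$.* Let $\alpha=|\Lambda|/4$. By the Azuma–Hoeffding inequality and a union bound, there is a constant $b>0$ such that, with conditional probability at least $1/2$ given $\mathcal F_t$,
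$$\sum_{u=1}^n\xi_{t+u}^m\le b+\alpha n\qquad\text{for all }n\ge1\text{ and }m\ne r.$$
On this event, (6) gives $e_{t+n}\le Ce^{b-\alpha n}e_t$, provided that $e_t,\dots,e_{t+n-1}$ are at most $2\alpha/C_1$. If $e_t$ is below a small enough constant $\delta_0$, induction shows that this proviso holds for all $n$. Thus
$$\mathbb P(\mathcal L\mid\mathcal F_t)\ge1/2\qquad\text{on }\{e_t<\delta_0\}.$$

*Step 4: The dichotomy.* We use the theorem for correct signal models [1], in the form [2, Cor. 7]:

> Suppose that Assumption 2 holds and that signals are drawn from the laws $\ell_i^r$. Suppose that some agent has positive initial belief on $\theta_r$, and that no $m\ne r$ has $\ell_i^m=\ell_i^r$ for all $i$. Then $e_t\to0$ almost surely.

The last hypothesis holds here, since otherwise $U_t^m=A$ and $\lambda_m=0$. So from every belief profile with $x^r\ne0$, some finite sequence of signals leads to $e<\delta_0$. By Assumption 1, this sequence has positive probability under the actual laws $g_i$. By continuity, it works on a neighborhood of the profile.

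For $\zeta>0$, the profiles with $\|x^r\|\ge\zeta$ form a compact set. A finite cover and Step 3 give $p_\zeta>0$ such that
$$\mathbb P(\mathcal L\mid\mathcal F_t)\ge p_\zeta\qquad\text{on }\{\|x_t^r\|\ge\zeta\}.$$
In particular, $\mathbb P(\mathcal L)>0$. Outside $\mathcal A$, this bound applies infinitely often for some rational $\zeta$. Lévy's zero–one law gives $\mathbb P(\mathcal L\mid\mathcal F_t)\to1_{\mathcal L}$, so $\mathbb P(\mathcal L\cup\mathcal A)=1$. This proves (b).

*Step 5: Excluding abandonment.* For (c), it remains to show that $\mathbb P(\mathcal A)=0$ when $\Lambda<0$. If some agent is steadfast, this follows from Proposition 1.

Suppose that $\Gamma<0$. By (1) and (5),
$$\sum_iv_i\log x_{i,T}^r\ge\sum_iv_i\log x_{i,0}^r-\sum_{t<T}\sum_iv_ia_{ii}\log D_{i,t}.$$
The expectation $\mathbb E[\log D_{i,t}\mid\mathcal F_t]$ is a continuous function of $\mu_{i,t}$, and it is at most $G_i$ when $\mu_{i,t}(\theta_r)=0$. By the martingale strong law, almost surely on $\mathcal A$,
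$$\liminf_{T\to\infty}\frac1T\sum_iv_i\log x_{i,T}^r\ge-\Gamma>0.$$
This is impossible, since beliefs are at most 1.

Finally, if $M=2$, then $G_i=\mathbb E\log R_{i,1}^m$ for the only wrong state. Lemma 2(a) gives $\Gamma\le\Lambda<0$, which is the case just treated. ∎

### D. Proof of Proposition 3

Let $y_t=U_t^m\cdots U_1^m\mathbf 1$. Subadditivity of the $q$-th power and independence give
$$\mathbb E\,y_{i,t+1}^q\le\sum_jQ^m_{ij}(q)\,\mathbb E\,y_{j,t}^q.$$
Hence
$$q\,\mathbb E\log\|y_t\|\le\log\mathbb E\|y_t\|^q\le\log\|Q^m(q)^t\mathbf 1\|,$$
which proves (a).

For (b), $Q^m(1)\le\bar Q$ entrywise, so $\Lambda<0$. Applying (5) to the Perron vector of $\bar Q$ gives
$$\Gamma\le\sum_iv_ia_{ii}\log K_i(1)\le\log\rho(\bar Q)<0.$$
Proposition 2(c) now applies. ∎

### E. Proof of Proposition 4

In this section, constants depend only on the signal structures, and $d$ is large.

**Part (a).** Take $q=\kappa(1-1/\log d)\in[\kappa/2,\kappa]$. By convexity,
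$$K(q)\le1-\frac{c_2}{\log d},\qquad c_2=2\big(1-K(\kappa/2)\big)>0.$$
Set $c_*=c_2/4$. Concavity and $(\epsilon/d)^\kappa=J/d$ give
$$\sum_{j\ne i}a_{ij}^q\le d(\epsilon/d)^q=e\,J^{1-1/\log d}\le\frac{3c_*}{\log d}.$$
Every row sum of $Q^m(q)$ is thus below 1, and $\Lambda<0$ by Proposition 3(a).

Moreover, $\epsilon\le d^{1-1/\kappa}\to0$, so every agent satisfies (2) with exponent $\kappa/2$. Proposition 2(c) gives almost sure learning.

**Preparation for (b) and (c).** Fix $m\ne r$ with $K^m(\kappa)=1$, and drop the index $m$ from $R$ and $U$. By Lemma 2(b) and Proposition 2(a), it suffices to find $T$ with $\mathbb E\log Z_T(i)>0$ for all $i$.

The quantity $Z_T(i)$ is a sum of weights of $T$-step paths starting at $i$. Staying at $j$ in step $t$ has weight $\gamma R_{j,t}$, and jumping to a given neighbor has weight $\epsilon/d$.

Let $Y_n$ be a random walk with increments distributed as $\log R$. Let $\tilde{\mathbb P}$ be the law obtained by tilting each increment by $R^\kappa$. Strict convexity of $K^m$ shows that $\mathbb ER>1$ and that the tilted drift $\beta=(K^m)'(\kappa)$ is positive.

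**Part (b).** We treat three ranges of self-reliance.

*Low self-reliance.* The function $\mathbb E\log Z_1(i)=\mathbb E\log(1+\gamma(R-1))$ vanishes at $\gamma=0$ and has positive derivative there. It is therefore positive on some interval $(0,\gamma_0]$.

*High self-reliance.* Suppose that $\epsilon\le\epsilon_0=\min\{1/2,(1-\kappa)\beta/4\}$. By the Berry–Esseen theorem, there is a constant $b$ with $\tilde{\mathbb P}(0\le Y_T-\beta T\le b)\ge c/\sqrt T$ for all large $T$. Undoing the tilt gives
$$\mathbb P(Y_T\ge\beta T)\ge c\,T^{-1/2}e^{-\kappa\beta T}.$$
Take $T=\lfloor(\log d-\frac34\log\log d)/(\kappa\beta)\rfloor$. The maximum of $d$ independent copies of $Y_T$ is below $\beta T$ with probability at most $\exp(-c(\log d)^{1/4})$. It is always at least $-hT$, so its mean is at least $\beta T-1$.

Consider the path that jumps to the best neighbor and stays there for $T$ steps. Since $|\log\gamma|\le2\epsilon$, it gives
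$$\mathbb E\log Z_{T+1}(i)\ge\frac1\kappa\Big(\log J-\frac34\log\log d\Big)-\frac{2\epsilon\log d}{\kappa\beta}-C.$$
If $\epsilon\le1/\log d$, then $J\ge\log d$ makes this at least $(\log\log d)/(4\kappa)-C$. If $1/\log d\le\epsilon\le\epsilon_0$, it is at least $\frac{1-\kappa}{2\kappa}\log d-C\log\log d$. Both bounds are positive for large $d$.

*Intermediate self-reliance.* Suppose that $\gamma_0\le\gamma\le1-\epsilon_0$. Fix $T$ with $\epsilon_0(1+\gamma_0(\mathbb ER-1))^T>2$. We have $Z_{T+1}(i)\ge\epsilon W$, where $W$ is the average of $(U_2\cdots U_{T+1}\mathbf 1)_j$ over the neighbors $j$ of $i$. Moreover,
$$\mathbb EW=(1+\gamma(\mathbb ER-1))^T,\qquad W\ge e^{-hT}.$$

Run a walk with transition matrix $A$ from a uniformly chosen neighbor of $i$. Then $W$ is the average, over this walk, of the product of the factors $R$ collected at its stays. The position at any time is a mixture of uniform laws on $d$ vertices, as one sees by conditioning on the last jump. Two independent walks therefore meet before time $T$ with probability at most $T/d$.

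Paths that do not meet collect independent factors, so $\operatorname{Var}W\le Te^{2hT}/d$. It follows that
$$\mathbb E\log Z_{T+1}(i)\ge\log(\epsilon\,\mathbb EW)-e^{2hT}\sqrt{T/d}>0$$
for large $d$. This completes (b).

**Part (c).** We use the Hammersley–Kingman–Biggins theorem [19]:

> Give the vertices of a rooted $k$-ary tree, $k\ge2$, independent copies of a bounded variable $H$. The largest label sum along a descending line of $n$ vertices from the root, divided by $n$, converges almost surely to $\inf_{q>0}q^{-1}\log(k\,\mathbb Ee^{qH})$.

By (b), we may assume that $C_*/\log d\le J\le\log d$, where $C_*\ge1$. Put
$$\chi=\log(4d/\epsilon),\qquad T_0=\lceil4\chi/\beta\rceil,\qquad H=\max_{0\le n\le T_0}Y_n.$$
Then $e^{-\kappa\chi}=4^{-\kappa}J/d$ and $\log d\le\chi\le C\log d$. Since $\epsilon$ is polynomially small in $d$, we also have $\gamma^{T_0}\ge1/2$.

Let $0<y\le2\chi$, and stop the walk when it first reaches level $y$. The overshoot is at most $h$. The change of measure and the law of large numbers under $\tilde{\mathbb P}$ give
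$$\mathbb P(H\ge y)\ge e^{-\kappa(y+h)}\,\tilde{\mathbb P}(Y_{T_0}\ge2\chi)\ge ce^{-\kappa y}.$$

We claim that, if $C_*$ is large enough,
$$(d-1)\,\mathbb Ee^{q(H-\chi)}\ge1\qquad\text{for all }q>0. \tag{7}$$
For $q\le\kappa/2$, the left side is at least $(d-1)2^{-\kappa}\sqrt{J/d}\ge1$, because $H\ge0$. For $q\ge\kappa/2$,
$$\mathbb Ee^{q(H-\chi)}\ge\int_0^{2\chi}qe^{q(y-\chi)}\mathbb P(H\ge y)\,dy\ge c\,e^{-\kappa\chi}\int_{-\chi}^{\chi}e^{(q-\kappa)z}\,dz\ge2c\chi e^{-\kappa\chi}.$$
So the left side of (7) is at least $cJ\log d\ge cC_*$. This proves the claim.

Now work on the infinite $d$-regular tree, and select in it a rooted $(d-1)$-ary subtree. Give the root arrival time 0. At a vertex $u$ with arrival time $t_u$, let $\tau_u\in\{0,\dots,T_0\}$ be the first maximizer of
$$n\mapsto\sum_{k=1}^n\log R_{u,t_u+k},$$
and let $H_u$ be the maximum. Give all children of $u$ the arrival time $t_u+\tau_u+1$. Since $t_u$ depends only on the signals of strict ancestors, the labels $H_u$ are independent copies of $H$.

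Staying at $u$ for $\tau_u$ steps and then jumping to a child has weight
$$\gamma^{\tau_u}e^{H_u}\epsilon/d\ge2e^{H_u-\chi}.$$
By (7), the limit in the quoted theorem is at least $\chi$. By bounded convergence, there is an $n$ for which the best line of $n$ vertices has a positive expected sum of $H_u-\chi+\log2$.

Follow this line, move to a fixed child of its last vertex, and repeat. The successive sums are independent and identically distributed with positive mean. Each block lasts at most $n(T_0+1)$ steps, and the step weights are bounded below. The strong law therefore gives $\liminf_T T^{-1}\log Z_T>0$ at the root, almost surely. Since $Z_T\ge e^{-hT}$, Fatou's lemma yields a $T$ with $\mathbb E\log Z_T>0$.

In a $d$-regular graph of girth greater than $2T+1$, every ball of radius $T$ agrees with the ball in the tree. Each $Z_T(i)$ thus has the law just considered, which proves (c). ∎

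### F. Proof of Proposition 5

Let $r=3$ and
$$A=\begin{pmatrix}1/2&0&1/2\\0&1/2&1/2\\1/4&1/4&1/2\end{pmatrix}.$$
Each agent has two signals $s_1,s_2$, with $g_i=(1-p,p)$ and $\ell_i^r=(1/2,1/2)$. At $s_1$, set
$$R_1^1=R_2^2=\tfrac54,\qquad R_1^2=R_2^1=\eta,\qquad R_3^1=R_3^2=\tfrac{27}{25}.$$
The ratios at $s_2$ are then 2 minus those at $s_1$. We choose $\eta$ small first, and then $p$.

*The exponents are negative.* As $\eta,p\to0$, the matrix $Q^1(1)$ tends to $A[(5/4,0,27/25)]$. This matrix strictly decreases every coordinate of $(1.335,\,0.502,\,1)^T$, so its spectral radius is below 1. Proposition 3(a) and symmetry give $\Lambda<0$ for small $\eta$ and $p$. Hence $\mathbb P(\mathcal L)>0$.

*Regular steps shrink the belief in the real state.* The following estimates apply as long as $\max_ix_{i,t}^r\le\eta\le1/40$. Put $z_t=\min(x_{1,t}^1,x_{2,t}^2)$. Call a step *typical* if all agents observe $s_1$, and *regular* if in addition $z_t\ge1/5$ at its start.

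In a regular step, the Bayesian posteriors of agents 1, 2 and 3 on $\theta_1$ are $1$, $0$ and $x_{3,t}^1$, up to $O(\eta)$. Up to $O(\eta)$, the vector $x^1$ therefore follows the map
$$(x_1,x_2,x_3)\mapsto\Big(\frac{1+x_3}2,\ \frac{x_3}2,\ \frac{x_1+x_2+2x_3}4\Big).$$
The second iterate of this map contracts the maximum norm by the factor $3/4$, and its fixed point is $(3/4,1/4,1/2)$. A symmetric statement holds for $x^2$.

Consider a regular step preceded by $n$ regular steps. If $n$ is large and $\eta$ is small, the vector $(D_{i,t})_i$ in this step is as close as we wish to $(15/16,15/16,27/25)$. The matrix multiplying $x_t^r$ is then close to $A[(16/15,16/15,25/27)]$, which strictly decreases every coordinate of $y=(1.072,\,1.072,\,1)^T$.

We can thus fix $n$, $\eta$ and $\vartheta<1$ so that every such step multiplies $\|x^r\|_*=\max_ix_i^r/y_i$ by at most $\vartheta$. From now on, constants may depend on $n$ and $\eta$, but not on $p$. Any step multiplies $\|x^r\|_*$ by at most $C$.

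*Few steps are irregular.* In a typical step, each of the two coordinates defining $z_t$ moves from a value $x$ to at least $x/(2x+4\eta)$. Hence $z_{t+1}\ge\min(2z_t,1/5)$. In any step, $z_{t+1}\ge cz_t$.

Consider the integer $\max\{0,\lceil\log_2(1/(5z_t))\rceil\}$. It remains zero in a regular step and drops by at least 1 in a typical irregular step. It rises by at most $C$ in an atypical step.

Start with $z_0>1/5$, and let $B_t$ count the atypical steps among the first $t$. At most $CB_t$ of these $t$ steps are irregular. So at most $n+(n+1)CB_t$ of them fail to be contracting steps of the kind above. Consequently, for a constant $C_3$,
$$\|x_t^r\|_*\le C_3\,\vartheta^te^{C_3B_t}\|x_0^r\|_*.$$

Steps are atypical independently, with probability at most $3p$. For small $p$, the random walk $C_3B_t-\frac t2\log(1/\vartheta)$ has negative drift, so it stays nonpositive forever with positive probability. On that event,
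$$\|x_t^r\|_*\le C_3\vartheta^{t/2}\|x_0^r\|_*.$$
If $x_0^r$ is positive and small enough, induction shows that $\max_ix_{i,t}^r\le\eta$ holds for all $t$, and $x_t^r\to0$. Hence $\mathbb P(\mathcal A)>0$. ∎
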